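# A UNIFORMLY PROX-REGULAR MANIFOLD OF INFINITE CODIMENSION WITHOUT UNIFORMLY REGULAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adly, Nacry, and Thibault proved that the zero set of a mapping on a Hilbert space is uniformly prox-regular if the derivative is Lipschitz on a tube around the set and uniformly surjective on the set. We show that the converse fails even in infinite codimension, where there is no topological obstruction. We construct a bounded, connected, uniformly prox-regular $C^\infty$ submanifold of $\ell^2$, of infinite codimension, which carries no uniformly continuous unit normal field. It is the zero set of a $C^\infty$ mapping whose derivative is uniformly surjective on it, but no such mapping has a derivative that is uniformly continuous there. Adding finitely many variables constrained to vanish does not change this. With infinitely many, all the assumptions of the criterion can be met.

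**Key words.** prox-regular set, equality constraints, qualification condition, Kuiper's theorem, graphs of large girth

**AMS subject classifications.** 49J52, 49J53, 46T05, 58B05

## 1. Introduction

The feasible set of an optimization problem is usually given by constraints, whereas the behavior of projection methods depends on the set alone. The relevant property is often uniform prox-regularity: the metric projection is single-valued and continuous on a tube of constant width. It goes back to Federer [9] and was developed in Hilbert spaces in [18]; see the survey [5]. It is also the standard assumption for nonconvex sweeping processes [7]. One therefore wants to recognize it from the constraints, and to know which sets can be recognized in this way.

Sufficient conditions appear in [19, 1, 17]. For infinitely many equalities, Adly, Nacry, and Thibault [1, Theorem 3.3] consider $C=G^{-1}(0)$, where $G$ takes values in a Banach space. They assume that $DG$ is $\gamma$-Lipschitz on the tube of width $\rho$ around $C$ and that, at boundary points of $C$, the image of the unit ball under $DG$ contains the ball of radius $\delta$. They conclude that $C$ is $\min\{\rho,\delta/\gamma\}$-prox-regular. Since a set has many equations, one may ask whether a good choice of $G$ always makes this criterion applicable to a uniformly prox-regular manifold.

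In Euclidean spaces there are converses of a local nature [14] and for compact hypersurfaces [13]. In finite codimension, a nontrivial normal bundle is an obvious obstruction. In infinite codimension this obstruction disappears, because every normal bundle in $\ell^2$ is then trivial by Kuiper's theorem [11]. Moreover, the related contractibility of the Hilbert sphere does have a Lipschitz version [3]. A converse might thus be expected in the very setting for which the criterion was designed.

We show that there is none. Our counterexample is a bounded connected smooth submanifold of $\ell^2$ on which every uniformly continuous normal field comes arbitrarily close to zero. To our knowledge, this obstruction in infinite codimension is new. Its closest analogue is the field of Hilbert spaces of Dixmier and Douady [6], all of whose continuous sections vanish somewhere. That field is not locally trivial, whereas our normal bundle is smooth and trivial.

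The main tools come from coarse geometry. The embedding of graphs by parities of edges is due to Arzhantseva, Guentner, and Špakula [2]; see also Ostrovskii [16]. Willett [20] used the nonamenability of the covering tree to show that graphs of large girth fail property A. Fields of Hilbert spaces built from coverings occur in the work of Chen, Wang, and Yu [4]. Our task is to realize such a field inside a normal bundle, with curvature bounds that do not depend on the graph.

Section 2 contains preliminaries, and section 3 gives two positive results. In section 4 we construct slowly varying subspaces which have no slowly varying unit vectors. Section 5 provides regular neighborhoods of their parameter sets. The manifold is built in section 6, and section 7 draws the consequences for equations and for preimages of convex sets.

## 2. Notation and preliminaries

All spaces are real, and *smooth* means $C^\infty$ in the Fréchet sense. Spaces of operators carry the operator norm. We write $\mathbb B$ for a closed unit ball, $B(x,r)$ for an open ball, $d_C$ for the distance to $C$, and $U_r(C):=\{d_C<r\}$. A mapping on an open set is *2-bounded* if it is smooth and its first and second derivatives are bounded. A *projector* is an orthogonal linear projection.

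### 2.1. Prox-regular sets and their equations

A nonempty closed subset $C$ of a Hilbert space $\mathcal H$ is *$r$-prox-regular* if

$$\langle \zeta,b-a\rangle\le \frac{1}{2r}\|\zeta\|\,\|b-a\|^2 \tag{2.1}$$

for all $a,b\in C$ and all $\zeta$ in the proximal normal cone $N(C;a)$. It is *uniformly prox-regular* if this holds for some $r>0$. The metric projection $\operatorname{proj}_C$ is then single-valued and continuous on $U_r(C)$ [18]. By projecting segments, one sees that distinct components of $C$ are at least $2r$ apart.

If $C$ is also a smooth submanifold, then $N(C;a)$ is its normal space, and (2.1) bounds its second fundamental form by $1/r$. The inverse function theorem then shows that $\operatorname{proj}_C$ is smooth on $U_r(C)$. A *normal field* is a mapping $\nu:C\to\mathcal H$ with $\nu(a)\in N(C;a)$ for all $a$.

**Definition 2.1.** A mapping $G$ from $\mathcal H$ to a Banach space is a *uniformly regular equation* for $C=G^{-1}(0)\neq\emptyset$ if there are $\rho,\gamma,\delta>0$ such that $G$ has a $\gamma$-Lipschitz derivative on $U_\rho(C)$ and

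$$\delta\mathbb B\subset DG(a)(\mathbb B)\quad\text{for all }a\in\operatorname{bdry}C. \tag{2.2}$$

**Theorem 2.2** (see [1, Theorem 3.3]). *A set with a uniformly regular equation is $\min\{\rho,\delta/\gamma\}$-prox-regular.*

We use two topological facts.

* **(K)** The orthogonal group of $\ell^2$ is contractible in the norm topology. Hence a locally trivial bundle with fiber $\ell^2$ and this structure group is trivial over any metrizable base [11].
* **(W)** A projective plane smoothly embedded in $\mathbb R^4$ has twisted normal Euler number $\pm2$. Hence each of its continuous normal fields has a zero (Whitney and Massey; see [15]).

### 2.2. Regularization

We need the following case of the Lasry–Lions regularization [12]. Its constants do not depend on the dimension.

**Lemma 2.3.** *Let $\varphi$ be the minimum of finitely many convex quadratic functions on a Euclidean space, with Hessians at most $KI$. For $0<\lambda\le 1/(2K)$, put*

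$$\varphi^\lambda(x):=\max_y\Big\{\varphi(y)-\frac{\|x-y\|^2}{2\lambda}\Big\}.$$

*The maximizer $y$ is unique, and $\varphi^\lambda$ has a $1/\lambda$-Lipschitz gradient. Moreover, $\nabla\varphi^\lambda(x)=(y-x)/\lambda$, and this vector is a convex combination of the gradients at $y$ of the quadratics active at $y$.*

*Proof.* The function $\varphi-\|\cdot\|^2/(4\lambda)$ is concave. The maximization problem is therefore strongly concave, and its optimality condition gives the assertion on $(y-x)/\lambda$.

The function $\varphi^\lambda+\|\cdot\|^2/(2\lambda)$ is a supremum of affine functions, with subgradient $y/\lambda$ at $x$. The function $\varphi^\lambda-\|\cdot\|^2/(2\lambda)$ is concave, being the maximum over $y$ of the jointly concave expression

$$\varphi(y)-\frac{\|y\|^2}{4\lambda}-\frac{\|x-y/2\|^2}{\lambda}.$$

These two properties give the assertions on $\nabla\varphi^\lambda$. ∎

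## 3. Existence of equations in infinite codimension

We begin with the obstruction in finite codimension.

*Example 1.* A smooth projective plane $S\subset\mathbb R^4$ is uniformly prox-regular. If $G$ were a uniformly regular equation for $S$, then $a\mapsto DG(a)^*y^*$ would be a continuous normal field without zeros for any $y^*\ne0$. This contradicts (W).

In infinite codimension, condition (2.2) can always be met.

**Proposition 3.1.** *Let $M$ be an $r$-prox-regular smooth submanifold of a separable Hilbert space $\mathcal H$, with infinite-dimensional normal spaces. Then $M=G^{-1}(0)$ for a smooth mapping $G:\mathcal H\to\ell^2$ satisfying (2.2) with $\delta=1/2$.*

*Proof.* By (K), there is a norm-continuous family of isometries $F_0(a)$ from $\ell^2$ onto $N(M;a)$. Approximate it by means of a smooth partition of unity, and compose with the normal projector. This gives a smooth family $F(a):\ell^2\to N(M;a)$ with $\|F-F_0\|\le1/2$. Since $\|F^*F_0-I\|\le1/2$, the operator $F(a)^*$ is injective on $N(M;a)$ and $F(a)^*(\mathbb B)\supset\frac12\mathbb B$.

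On $U_r(M)$, set

$$G_0(x):=F(\operatorname{proj}_Mx)^*(x-\operatorname{proj}_Mx).$$

Its zero set is $M$, and $DG_0=F^*$ on $M$.

Let $J$ be the right shift of $\ell^2$ and $e_1$ the first basis vector. Choose smooth nonnegative functions $\alpha_1,\alpha_2,\alpha_3$ of $d_M^2$, with sum $1$, such that $\alpha_1=1$ near $M$, $\alpha_3=1$ outside $U_{r/2}(M)$, and $\alpha_1\alpha_3=0$. Put

$$G:=\alpha_1G_0+\alpha_2JG_0+\alpha_3e_1.$$

Where $\alpha_3>0$, the first coordinate of $G$ is nonzero. Where $\alpha_3=0$, inspection of the first nonzero coordinate of $G_0$ shows that $G$ vanishes only on $M$. ∎

The next result concerns constraints with values in a moving subspace. Its proof uses the Eilenberg swindle.

**Proposition 3.2.** *Let $\mathcal H,\mathcal Y$ be Hilbert spaces, $\emptyset\ne C\subset\mathcal H$, and $\rho,\delta>0$. Let $g$ and $Q$ be 2-bounded on $U_{3\rho}(C)$, with values in $\mathcal Y$ and in the projectors of $\mathcal Y$, respectively. Assume that*

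(i) *$C=g^{-1}(0)$ and $Q(a)g(a)=g(a)$ for all $a\in U_{3\rho}(C)$;*

(ii) *$\delta Q(a)(\mathbb B)\subset Dg(a)(\mathbb B)$ for all $a\in C$.*

*Then $C\times\{0\}$ has a uniformly regular equation in $\mathcal H\times\ell^2(\mathcal Y)$. Moreover, $C$ is a uniformly prox-regular smooth submanifold of $\mathcal H$, with tangent spaces $\ker Dg(a)$.*

*Proof.* Write $Q^\perp:=I-Q$. On $U_{3\rho}(C\times\{0\})$, define

$$G(a,y):=\big(g(a)+Q^\perp(a)y_1,\ Q(a)y_1+Q^\perp(a)y_2,\ Q(a)y_2+Q^\perp(a)y_3,\dots\big).$$

We have $\|G(a,y)\|^2=\|g(a)\|^2+\|y\|^2$, so the zero set is $C\times\{0\}$.

The mapping $G$ is 2-bounded. Its derivative is therefore Lipschitz on $U_\rho(C\times\{0\})$: use the bound on $D^2G$ for points less than $2\rho$ apart, and the bound on $DG$ for other pairs.

Given $a\in C$ and $b\in\ell^2(\mathcal Y)$, choose $\dot a$ with $Dg(a)\dot a=Q(a)b_1$ and $\|\dot a\|\le\|b\|/\delta$. Put $\dot y_j:=Q^\perp(a)b_j+Q(a)b_{j+1}$. Then $\|\dot y\|\le\|b\|$ and $DG(a,0)(\dot a,\dot y)=b$. Thus $G$, extended by a nonzero constant outside its domain, satisfies Definition 2.1.

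By Theorem 2.2 and the submersion theorem, $C\times\{0\}$ is a uniformly prox-regular smooth submanifold. Hence so is $C$. Differentiating $Qg=g$ gives $QDg=Dg$ on $C$, and so $\ker DG(a,0)=\ker Dg(a)\times\{0\}$. ∎

*Example 2.* Let $S$ be any compact smooth submanifold of $\mathbb R^m$. Proposition 3.2 applies with $g(x)=x-\operatorname{proj}_Sx$ and with $Q(x)$ the normal projector at $\operatorname{proj}_Sx$. In particular, the surface of Example 1 acquires a uniformly regular equation when it is placed in $\ell^2$.

## 4. Subspaces without slowly varying unit vectors

Fix an integer $n\ge1$ and put $\varepsilon:=1/n$. An *absolute* constant is one that depends neither on $n$ nor on the graph chosen below.

By [8], there is a finite connected 3-regular graph whose cycles all have more than $2000n$ edges. Let $E$ be its edge set. Let $\mathbb T$ be the vertex set of its universal covering tree, and let $t\mapsto\bar t$ be the covering map. Give all edges length $\varepsilon$, and denote the path distance in either graph by $d$. Fix a root $o\in\mathbb T$ and write $|t|:=d(o,t)$.

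Define $p:\mathbb T\to\mathbb R^E$ as follows. The coordinate $p(t)_e$ equals $\sqrt\varepsilon$ if the image of the geodesic $[o,t]$ crosses $e$ an odd number of times, and equals $0$ otherwise. The set $X:=p(\mathbb T)$ is finite and contains $0$.

The support of $p(t)-p(t')$ consists of the edges crossed an odd number of times by the image of $[t,t']$. In this subgraph, the vertices of odd degree are $\bar t$ and $\bar t'$ if these differ, and there are none otherwise. In particular, $q=p(t)$ determines $\bar t$, which we denote by $\bar q$.

The following property underlies the constructions of [2, 16].

**Lemma 4.1.**

(a) *If $d(t,t')\le2000$, then $\|p(t)-p(t')\|^2=d(t,t')$. In particular, distinct points of a fiber of $p$ are more than $2000$ apart.*

(b) *If $t\in\mathbb T$, $q'\in X$, and $\|p(t)-q'\|^2\le16$, there is a unique $t'\in p^{-1}(q')$ with $d(t,t')=\|p(t)-q'\|^2$.*

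*Proof.* A geodesic of length at most $2000$ projects to a simple path. This proves (a), and the uniqueness in (b).

In (b), the support of $p(t)-q'$ has total length at most $16$, so it is a forest. It has at most two vertices of odd degree, and hence at most two leaves. It is therefore empty or a path starting at $\bar t$. Lifting this path from $t$ gives $t'$. ∎

For $q,q'\in X$, write $q\sim q'$ if $\|q-q'\|=\sqrt\varepsilon$. By Lemma 4.1, $X$ becomes a connected 3-regular graph and $p$ a covering map. The fibers of $p$ are infinite, since $X$ is finite.

**Proposition 4.2.** *There is a mapping $P$ from $U_2(X)\subset\mathbb R^E$ to the projectors of infinite rank and corank of a separable Hilbert space, with the following properties.*

(a) *$P$ is 2-bounded, with absolute bounds.*

(b) *If $n$ exceeds an absolute constant, every choice of vectors $v(q)\in\operatorname{ran}P(q)$, $q\in X$, satisfies*

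$$\Big(\frac1{\#X}\sum_{q\in X}\|v(q)\|^2\Big)^{1/2}\le6\max_{q\sim q'}\|v(q)-v(q')\|. \tag{4.1}$$

*Proof. Step 1: smooth height functions.* For $t\in\mathbb T$, let

$$\varphi_t(x):=\min\{|s|+2\|x-p(s)\|^2:\ s\in\mathbb T,\ d(s,t)\le200\}.$$

Suppose that $\|x-p(t)\|<3$. Then $|t|-200\le\varphi_t(x)\le|t|+18$. By Lemma 4.1(a), the term indexed by $s$ exceeds the term indexed by $t$ by at least

$$d(s,t)-4\sqrt{d(s,t)}\,\|x-p(t)\|.$$

Every minimizing $s$ thus satisfies $d(s,t)<144$. It follows that $\varphi_t=\varphi_{t'}$ on $B(p(t),3)\cap B(p(t'),3)$ whenever $d(t,t')\le16$.

Apply Lemma 2.3 with $\lambda=1/200$. For $x\in B(p(t),5/2)$, the maximizer $y$ satisfies

$$\|y-x\|\le4\lambda\big(\|y-x\|+5/2+\sqrt{200}\big),$$

so $\|y-x\|<1/2$. Hence $\varphi_t^\lambda=\varphi_{t'}^\lambda$ on $B(p(t),5/2)\cap B(p(t'),5/2)$ whenever $d(t,t')\le16$.

Let $\beta_t$ be the convolution of $\varphi_t^\lambda$ with a fixed mollifier supported in $B(0,1/2)$. On $B(p(t),2)$ we have

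$$\big|\beta_t-|t|\big|\le200,\qquad\|\nabla\beta_t\|\le100,\qquad\|D^2\beta_t\|\le200.$$

Each higher derivative is bounded there independently of $t$. Also,

$$\beta_t=\beta_{t'}\ \text{ on }B(p(t),2)\cap B(p(t'),2)\quad\text{if }d(t,t')\le16. \tag{4.2}$$

*Step 2: the projectors.* For an integer $j$ with $\big|j-|t|\big|\le201$, let $a_j(t)$ be the vertex of $[o,t]$ at distance $\max\{j-300,0\}$ from $o$. Then $d(t,a_j(t))\le501$. If $d(t,t')\le16$ and both $a_j(t)$ and $a_j(t')$ are defined, they coincide, because $[o,t]$ and $[o,t']$ agree up to height $|t|-16$.

Choose a smooth function $\chi$, supported in $]-1,1[$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$. Let $(e_{j,s})$ be the canonical basis of $\ell^2(\mathbb Z\times\mathbb T)$. For $x\in B(p(t),2)$, define the unit vector

$$\xi_t(x):=\sum_{|j-|t||\le201}\chi(\beta_t(x)-j)\,e_{j,a_j(t)}.$$

The first two derivatives of $\xi_t$ have absolute bounds, and (4.2) holds with $\xi$ in place of $\beta$.

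Fix $q\in X$. Distinct points of $p^{-1}(q)$ are more than $2000$ apart. The corresponding mappings $\xi_t$ therefore take values in mutually orthogonal coordinate subspaces, which do not depend on $x$. For $x\in B(q,2)$, we obtain an isometry

$$V_q(x):\ell^2(p^{-1}(q))\to\ell^2(\mathbb Z\times\mathbb T),\qquad e_t\mapsto\xi_t(x).$$

By this orthogonality and the bounds uniform in $t$, the mapping $V_q$ is smooth in operator norm. Its first two derivatives are bounded by an absolute constant $c$.

Set $P(x):=V_q(x)V_q(x)^*$. If $x$ also belongs to $B(q',2)$, Lemma 4.1(b) gives a bijection $t\mapsto t'$ between the fibers of $q$ and $q'$ with $\xi_t(x)=\xi_{t'}(x)$. Thus $P$ is well defined on $U_2(X)$ and satisfies (a). Its rank is infinite. So is its corank, since the vectors $e_{j,s}$ with $j<-201$ are never used.

*Step 3: the inequality.* Every $\mu\in\ell^2(\mathbb T)$ satisfies Kesten's inequality [10]

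$$\sum_t\sum_{t'\sim t}\big(\mu(t)-\mu(t')\big)^2\ge2(3-2\sqrt2)\sum_t\mu(t)^2\ge\frac13\sum_t\mu(t)^2. \tag{4.3}$$

To see this, expand the squares and use $2\mu(t)\mu(t')\le\mu(t)^2/\sqrt2+\sqrt2\,\mu(t')^2$ whenever $t'$ is a child of $t$.

Take $\mu(t):=\langle v(p(t)),\xi_t(p(t))\rangle$. Then $\sum_t\mu(t)^2=\sum_q\|v(q)\|^2$, which is finite because $X$ is finite. For $q\sim q'$, the pairs $(t,t')$ above $(q,q')$ contribute to the left side of (4.3) the amount

$$\|V_q(q)^*v(q)-V_q(q')^*v(q')\|^2\le2\|v(q)-v(q')\|^2+2c^2\varepsilon\|v(q)\|^2.$$

Summing gives

$$\Big(\frac13-6c^2\varepsilon\Big)\sum_q\|v(q)\|^2\le6\,\#X\,\max_{q\sim q'}\|v(q)-v(q')\|^2.$$

This implies (4.1) for $n\ge36c^2$. ∎

Since $\|P(q)-P(q')\|=O(n^{-1/2})$ for $q\sim q'$, letting $n\to\infty$ already gives the following.

**Corollary 4.3.** *No uniformly continuous mapping assigns to each projector of $\ell^2$ of infinite rank and corank a unit vector in its range.*

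By (K), a continuous such mapping does exist.

## 5. Regular neighborhoods with uniform constants

The field $P$ is defined only near $X$. To obtain a closed manifold, we must enclose $X$ in a sublevel set whose boundary is regular, with absolute constants. The function $d_X^2$ is unsuitable, because the midpoint of $p(t)$ and $p(t')$ is one of its Clarke critical points whenever $d(t,t')$ is small. We remove these critical points by weighting the coordinates.

Fix a smooth nondecreasing concave function $\kappa$ on $[0,\infty[$ such that $\kappa(u)=u$ for $u\le2$, $\kappa''\ge-1/200$, and $\kappa$ is constant on $[300,\infty[$. Let $m_e$ be the midpoint of the edge $e$. For $q\in X$, $y\in\mathbb R^E$, and $\Lambda>0$, put

$$A_q(y):=\sum_{e\in E}\kappa\big(d(\bar q,m_e)\big)(y_e-q_e)^2,$$

$$h_q(y):=\|y-q\|^2+\Lambda A_q(y),\qquad h_*:=\min_{q\in X}h_q.$$

**Lemma 5.1.** *There is an absolute $\Lambda$ such that, for all sufficiently large $n$,*

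$$h_q(y)=h_{q'}(y)=h_*(y)\le4\quad\Longrightarrow\quad h_q(q')\le1/8.$$

*Proof.* We have $\ell:=\|q-q'\|^2\le16$. By Lemma 4.1(b), there is a geodesic of $\mathbb T$ whose image is a path $q=q_0,\dots,q_m=q'$ with $m\varepsilon=\ell$. Since $\kappa(u)\le u$,

$$h_q(q')\le\ell+\Lambda\ell^2. \tag{5.1}$$

Write $A_j:=A_{q_j}(y)$. We claim that

$$A_{j-1}-2A_j+A_{j+1}\ge\varepsilon^2/4\qquad(0<j<m). \tag{5.2}$$

First let $e$ join $\bar q_j$ to $\bar q_{j+1}$. Its three weights are $3\varepsilon/2$, $\varepsilon/2$, and $\varepsilon/2$. Its contribution to the left side of (5.2) is

$$\frac\varepsilon2\Big(\big(y_e-(q_j)_e\big)^2+\big(y_e-(q_{j+1})_e\big)^2\Big)\ge\frac{\varepsilon^2}{4},$$

because the two coordinates differ by $\sqrt\varepsilon$. The same bound holds for the edge joining $\bar q_{j-1}$ to $\bar q_j$.

For any other edge $e$, the $e$-coordinates of $q_{j-1},q_j,q_{j+1}$ agree. Put $d_i:=d(\bar q_i,m_e)$. If $d_j>301$, the three weights agree as well. Otherwise, the bound on the length of cycles allows us to compute the three distances in a tree. One of $d_{j-1},d_{j+1}$ then equals $d_j+\varepsilon$, and the other equals $d_j\pm\varepsilon$. In all cases,

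$$\kappa(d_{j-1})-2\kappa(d_j)+\kappa(d_{j+1})\ge-\varepsilon^2/200.$$

Since $\|y-q_j\|\le6$, the left side of (5.2) is at least $\varepsilon^2(1/2-36/200)$. This proves the claim.

Suppose that $m\ge2$, and take $j=\lfloor m/2\rfloor$, so that $j(m-j)\ge m^2/5$. By (5.2),

$$A_j\le\Big(1-\frac jm\Big)A_0+\frac jmA_m-\frac{\ell^2}{40}.$$

For $i\in\{0,m\}$, we also have

$$\|y-q_j\|^2\le\|y-q_i\|^2+4\sqrt\ell+\ell\le\|y-q_i\|^2+8\sqrt\ell.$$

Consequently,

$$h_*(y)\le h_{q_j}(y)\le h_*(y)+8\sqrt\ell-\Lambda\ell^2/40.$$

Thus $\Lambda\ell^2\le320\sqrt\ell$ and $\ell\le(320/\Lambda)^{2/3}$. For a sufficiently large absolute $\Lambda$, the right side of (5.1) is then at most $1/8$.

If $m\le1$, that right side is at most $\varepsilon+\Lambda\varepsilon^2$, which is at most $1/8$ for large $n$. ∎

**Proposition 5.2.** *There is an absolute $\eta\in\,]0,1/2]$ such that, for all sufficiently large $n$, some smooth function $h:\mathbb R^E\to[0,\infty[$ has the following properties.*

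(a) *$h=0$ on $U_\eta(X)$, and $\{h\le2\}\subset U_{3/2}(X)$.*

(b) *$h$ is 2-bounded on $U_2(X)$, with absolute bounds.*

(c) *$\|\nabla h\|\ge1/32$ on $\{1/2\le h\le2\}$.*

*Proof.* Put $K:=2(1+300\Lambda)$. Each $h_q$ has Hessian at most $KI$ and satisfies $\|\nabla h_q\|^2\le2Kh_q$. Apply Lemma 2.3 to $h_*$ with $\lambda=1/(4K)$.

We have $h_*^\lambda\ge h_*\ge d_X^2$. Also, $h_*^\lambda$ vanishes on $X$, because $h_*(y)\le\frac K2\|y-q\|^2$ for $q\in X$. Since its gradient is $4K$-Lipschitz,

$$d_X^2\le h_*^\lambda\le2Kd_X^2,\qquad\|\nabla h_*^\lambda\|\le4Kd_X. \tag{5.3}$$

Let $y$ be the maximizer associated with $x$, and let $\zeta:=\nabla h_*^\lambda(x)$. Then $\|\zeta\|^2\le2Kh_*(y)$, so

$$h_*(y)\ge h_*^\lambda(x)=h_*(y)-\frac\lambda2\|\zeta\|^2\ge\frac34h_*(y).$$

Suppose that $1/4\le h_*^\lambda(x)\le3$. Then $1/4\le h_*(y)\le4$. Fix an index $q'$ active at $y$. For every active $q$, convexity and Lemma 5.1 give

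$$\langle\nabla h_q(y),y-q'\rangle\ge h_q(y)-h_q(q')\ge1/8.$$

The same inequality holds for the convex combination $\zeta$. As $\|y-q'\|\le2$, we obtain $\|\zeta\|\ge1/16$.

Convolve $h_*^\lambda$ with an even mollifier of small support. The result $\tilde h$ satisfies

$$|\tilde h-h_*^\lambda|\le1/32,\qquad\|\nabla\tilde h-\nabla h_*^\lambda\|\le1/32,\qquad\|D^2\tilde h\|\le4K.$$

Fix a smooth nondecreasing function $\vartheta$ with $\vartheta(s)=0$ for $s\le1/8$ and $\vartheta(s)=s$ for $s\ge1/4$. Take $h:=\vartheta\circ\tilde h$ and $\eta:=(32K)^{-1/2}$. Properties (a) and (b) follow from (5.3), and (c) follows from the bound on $\zeta$. ∎

We now join these objects for different $n$. Fix $n_0>\eta^{-2}$ such that Propositions 4.2 and 5.2 apply for all $n\ge n_0$, and denote the corresponding objects by $E_n,X_n,P_n,h_n$. After isometric identifications, all the $P_n$ act on one separable Hilbert space $\mathcal K$, and $P_n(0)=P_*$ does not depend on $n$.

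Consider the Hilbert sum

$$\mathcal E:=\mathbb R\times\bigoplus_{n\ge n_0}\mathbb R^{E_n}.$$

Its points are written $(\tau,x)$, and $x_n$ is the orthogonal component of $x$ in $\mathbb R^{E_n}$.

**Lemma 5.3.** *There are a 2-bounded function $f:\mathcal E\to[0,1]$ and a 2-bounded mapping $P$ from $U_{1/2}(\{f<1\})$ to the projectors of infinite rank of $\mathcal K$ such that*

(a) *$\|\nabla f\|$ is bounded away from zero on $\{1/6\le f\le3/4\}$;*

(b) *$f$ vanishes on a connected set $Z$ containing all the points $(10n,q)$ with $n\ge n_0$ and $q\in X_n$;*

(c) *$P(10n,q)=P_n(q)$ at these points.*

*Proof.* Choose a smooth function $\theta$, equal to $0$ on $]-\infty,1]$ and to $1$ on $[2,\infty[$, with $\theta'>0$ on $]1,2[$. Put

$$b_0:=\frac{2\|x\|^2}{\eta^2},\qquad b_n:=h_n(x_n)+\|x-x_n\|^2+(\tau-10n)^2,$$

$$f:=\theta(b_0)\prod_{n\ge n_0}\theta(b_n).$$

Near any point, $f=\theta(b_0)\theta(b_n)$ for a single $n$. Hence $f$ is 2-bounded by Proposition 5.2, and

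$$\nabla f=\alpha_0\nabla b_0+\alpha_n\nabla b_n,\qquad\alpha_0,\alpha_n\ge0.$$

Suppose that $1/6\le f\le3/4$. Both factors are then at least $1/6$, and one of them, say $\theta(b_i)$, is at most $\sqrt{3/4}$. Therefore $\alpha_i$ has a positive absolute lower bound, and $1<b_i<2$. The norm $\|\nabla b_i\|$ also has such a bound. This is clear for $i=0$. For $i=n$, either $h_n(x_n)\ge1/2$ and Proposition 5.2(c) applies, or the remaining quadratic part of $b_n$ is at least $1/2$.

The two terms of $\nabla f$ cannot cancel. Indeed, if $\alpha_0\ne0$, then $\|x\|<\eta$, so $\nabla h_n(x_n)=0$ and

$$\langle\nabla b_0,\nabla b_n\rangle=8\eta^{-2}\|x-x_n\|^2\ge0.$$

This proves (a). For (b), take for $Z$ the union of the axis $\mathbb R\times\{0\}$ and the segments $\{10n\}\times[q,q']$ with $q\sim q'$ in $X_n$.

By Proposition 5.2(a), the set $U_{1/2}(\{f<1\})$ is contained in

$$\{\|x\|<1\}\ \cup\ \bigcup_{n\ge n_0}\{|\tau-10n|<2,\ x_n\in U_2(X_n)\}.$$

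Choose a smooth function $\sigma:\mathbb R\to[0,1]$, equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. On the displayed set, put $P(\tau,x):=P_n(\sigma(\tau-10n)x_n)$ if $|\tau-10n|<4$ for some $n\ge n_0$, and $P(\tau,x):=P_*$ otherwise. The cutoff varies only where $\|x\|<1$. Thus $P$ is well defined and 2-bounded, and it satisfies (c). ∎

To make the example bounded, we use the standard Gaussian embedding

$$\Gamma:\mathcal E\to\mathcal F:=\bigoplus_{j\ge0}\mathcal E^{\otimes j},\qquad\Gamma(x):=e^{-\|x\|^2/2}\big(x^{\otimes j}/\sqrt{j!}\big)_{j\ge0}.$$

Its image $L:=\Gamma(\mathcal E)$ lies in the unit sphere.

**Lemma 5.4.** *Each $D\Gamma(x)$ is an isometry. For some $\rho_0>0$, the mapping $R:=\Gamma^{-1}\circ\operatorname{proj}_L$ and the function $d_L^2$ are well defined and 2-bounded on $U_{2\rho_0}(L)$. Moreover,*

$$DR(u)=(I-B_u)^{-1}D\Gamma(Ru)^*\quad\text{with }\|B_u\|\le1/2. \tag{5.4}$$

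*Proof.* The mapping $\Gamma$ is smooth, and $\langle\Gamma(x),\Gamma(y)\rangle=e^{-\|x-y\|^2/2}$. Differentiating this identity shows that $D\Gamma(x)$ is an isometry and that each $\|D^j\Gamma(x)\|$ is independent of $x$. The identity also shows that $\|\Gamma(x)-\Gamma(y)\|$ is comparable to $\min\{1,\|x-y\|\}$. Hence $L$ is a closed smooth submanifold, and Taylor's formula gives (2.1) for some $r>0$.

The mapping $R$ is therefore continuous on a tube around $L$, and $x=Ru$ solves

$$D\Gamma(x)^*(u-\Gamma(x))=0.$$

The derivative of the left side with respect to $x$ is $B_u-I$, where $B_u$ represents the bilinear form $\langle D^2\Gamma(x)(\cdot,\cdot),u-\Gamma(x)\rangle$. For small $\rho_0$, we have $\|B_u\|\le1/2$. The implicit function theorem gives the smoothness of $R$ and (5.4). Differentiating (5.4) bounds $D^2R$. Finally, $d_L^2(u)=\|u-\Gamma(Ru)\|^2$. ∎

## 6. A manifold without uniformly continuous unit normal fields

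We can now prove the main result.

**Theorem 6.1.** *Every separable infinite-dimensional Hilbert space $\mathcal H$ contains a closed, bounded, connected smooth submanifold $M$ of infinite codimension with the following properties.*

(a) *$M$ is uniformly prox-regular, and $M\times\{0\}$ has a uniformly regular equation in $\mathcal H\times\ell^2$.*

(b) *$M$ is the zero set of a smooth mapping $\mathcal H\to\ell^2$ satisfying (2.2).*

(c) *Every uniformly continuous normal field $\nu$ on $M$ satisfies $\inf_M\|\nu\|=0$.*

*Proof. Step 1: construction.* We may take $\mathcal H=\mathcal F\times\mathcal K\times\mathbb R^4$. Write its points as $a=(u,w,z)$, with $z=(z_1,z')\in\mathbb R\times\mathbb R^3$. Fix a smooth projective plane $S\subset[1/2,3/4]\times\mathbb R^3$. For $u\in U_{2\rho_0}(L)$, put

$$\psi(a):=f(Ru)+\rho_0^{-2}d_L^2(u)+\big(\|w\|^2+z_1^2\big),\qquad\Psi(a):=(\psi(a),z'), \tag{6.1}$$

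and define

$$\widehat M:=\{a:\ \Psi(a)\in S,\ \ P(Ru)w=0\}.$$

The condition $\Psi(a)\in S$ implies $f(Ru)\le3/4$, so $P(Ru)$ is defined. It also implies $d_L(u)<\rho_0$ and bounds $w$ and $z$. Thus $\widehat M$ is bounded.

The surface

$$\Sigma:=\{z\in\mathbb R^4:\ z_1>0,\ (z_1^2,z')\in S\}$$

is again a smooth projective plane. By Lemma 5.3(b), $\widehat M$ contains the connected set $\Gamma(Z)\times\{0\}\times\Sigma$. Let $M$ be the component of $\widehat M$ containing this set.

*Step 2: proof of (a) and (b).* Let $\Pi(s)$ be the projector onto $N(S;s)$. With $\mathcal Y:=\mathcal K\times\mathbb R^4$, set

$$g(a):=\big(P(Ru)w,\ \Psi(a)-\operatorname{proj}_S\Psi(a)\big),\qquad Q(a):=P(Ru)\oplus\Pi\big(\operatorname{proj}_S\Psi(a)\big).$$

By Lemmas 5.3 and 5.4 and the compactness of $S$, these mappings are defined and 2-bounded on $U_{3\rho}(\widehat M)$ for some $\rho>0$. They satisfy assumption (i) of Proposition 3.2 with $C=\widehat M$. In particular, $QDg=Dg$ on $\widehat M$.

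We next check that $\|\nabla\psi\|$ is bounded away from zero on $\widehat M$. By (5.4), the gradient of $f\circ R$ at $u$ is tangent to $L$ at $\Gamma(Ru)$, and its norm is at least $\frac23\|\nabla f(Ru)\|$. The gradient of $d_L^2$ is the normal vector $2(u-\Gamma(Ru))$. The three summands in (6.1) therefore have mutually orthogonal gradients. On $\widehat M$, at least one summand lies in $[1/6,3/4]$. Its gradient is bounded away from zero, by Lemma 5.3(a) for the first summand and directly for the other two.

Now let $a\in\widehat M$ and $(v,\zeta)\in\operatorname{ran}Q(a)$, where $\zeta=(\zeta_1,\zeta')$. Let $\dot a$ be the sum of $\zeta_1\nabla\psi(a)/\|\nabla\psi(a)\|^2$ and the vector $\zeta'$ in the $z'$-coordinates. Then $D\Psi(a)\dot a=\zeta$. Hence

$$Dg(a)\dot a=(v_0,\zeta)\quad\text{for some }v_0\in\operatorname{ran}P(Ru).$$

Both $\|\dot a\|$ and $\|v_0\|$ are bounded by a fixed multiple of $\|\zeta\|$. Since $w\perp\operatorname{ran}P(Ru)$, adding $(0,v-v_0,0)$ to $\dot a$ does not change its image under $D\Psi(a)$. Its image under $Dg(a)$ becomes $(v,\zeta)$. This proves assumption (ii).

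By Proposition 3.2, $\widehat M$ is a uniformly prox-regular smooth submanifold. Its codimension is infinite, because $\operatorname{ran}Dg=\operatorname{ran}Q$ on it. Its components are uniformly separated, so Proposition 3.2 also applies to $M$ with a smaller $\rho$. This gives (a), and Proposition 3.1 gives (b).

*Step 3: proof of (c).* For $n\ge n_0$, $q\in X_n$, and $z\in\Sigma$, put

$$a_n(q,z):=\big(\Gamma(10n,q),0,z\big)\in M.$$

At this point $w=0$, and the first two summands of $\psi$ attain their minimum value $0$. The tangent space $\ker Dg$ is therefore the product of $\mathcal F$, $\ker P_n(q)$, and the tangent plane of $\Sigma$ at $z$. Hence

$$N\big(M;a_n(q,z)\big)=\{0\}\times\operatorname{ran}P_n(q)\times N(\Sigma;z). \tag{6.2}$$

Since $\Gamma$ is 1-Lipschitz, we also have

$$\|a_n(q,z)-a_n(q',z)\|\le n^{-1/2}\quad\text{for }q\sim q'. \tag{6.3}$$

Let $\nu$ be a uniformly continuous normal field, with modulus of continuity $\omega$. According to (6.2), write

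$$\nu(a_n(q,z))=\big(0,v_n(q,z),\zeta_n(q,z)\big).$$

By (4.1) and (6.3), for every $z\in\Sigma$,

$$\frac1{\#X_n}\sum_{q\in X_n}\|v_n(q,z)\|^2\le36\,\omega(n^{-1/2})^2. \tag{6.4}$$

Fix $\alpha>0$ and a finite $\alpha$-net $z^1,\dots,z^m$ of $\Sigma$. Summing (6.4) over the net, we find one point $q\in X_n$ such that

$$\|v_n(q,z^i)\|\le6\sqrt m\,\omega(n^{-1/2})\quad\text{for all }i.$$

For this $q$, the mapping $\zeta_n(q,\cdot)$ is a continuous normal field of $\Sigma$. By (W), it vanishes at some $z$. Comparing $z$ with a nearest point of the net gives

$$\inf_M\|\nu\|\le\|v_n(q,z)\|\le\omega(\alpha)+6\sqrt m\,\omega(n^{-1/2}).$$

Let first $n\to\infty$ and then $\alpha\to0$. ∎

*Remark 1.* Property (c) excludes even one uniformly regular scalar constraint. If a differentiable real function vanishes on $M$ and its gradient is uniformly continuous on $M$, then that gradient is not bounded away from zero on $M$.

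## 7. Consequences for constraint systems

We now show that $M$ remains outside the scope of Theorem 2.2 if Lipschitz continuity is relaxed to uniform continuity and finitely many vanishing variables are added.

We also treat preimages $M=G^{-1}(D)$ of closed convex sets, which include systems with infinitely many inequalities. For such preimages, the qualification condition of [1, Theorem 6.4] requires a number $s>0$ such that, for every $a\in\operatorname{bdry}M=M$,

$$s\mathbb B\subset DG(x)(\mathbb B)-T(D;G(x)-y) \tag{7.1}$$

for all $(x,y)$ near $(a,0)$ with $G(x)-y\in D$. Here $T(D;\cdot)$ is the tangent cone.

**Theorem 7.1.** *Let $M$ be the manifold constructed in Theorem 6.1.*

(a) *Let $k\ge0$, and let $G$ be a $C^1$ mapping from an open neighborhood of $M\times\{0\}$ in $\mathcal H\times\mathbb R^k$ to a Banach space $Y$. If $G^{-1}(0)=M\times\{0\}$ and (2.2) holds for some $\delta>0$, then $DG$ is not uniformly continuous on $M\times\{0\}$.*

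(b) *Let $D$ be a closed convex subset of a Hilbert space $\mathcal H'$, and let $G:\mathcal H\to\mathcal H'$ be $C^1$ near $M$. If $M=G^{-1}(D)$ and condition (7.1) holds, then $DG$ is not uniformly continuous on $M$.*

*Proof.* (a) By the submersion theorem, $\ker DG$ is the tangent space of $M\times\{0\}$ at each of its points. Thus $Y$ is infinite-dimensional. For a unit functional $y^*\in Y^*$, the field $DG(\cdot)^*y^*$ is normal, and its norm is at least $\delta$ by (2.2).

Fix $z\in\Sigma$ and $n\ge n_0$. Require the $\mathbb R^4\times\mathbb R^k$-component of this field to vanish at all the points $(a_n(q,z),0)$ with $q\in X_n$. This imposes finitely many linear conditions on $y^*$, so some unit functional satisfies them.

By (6.2), the values of the field at these points are vectors $v(q)\in\operatorname{ran}P_n(q)$ with $\|v(q)\|\ge\delta$. If $\omega$ denotes the modulus of continuity of $DG$ on $M\times\{0\}$, then (4.1) and (6.3) yield

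$$\omega(n^{-1/2})\ge\delta/6\quad\text{for all }n\ge n_0.$$

(b) By [1, Proposition 6.3], condition (7.1) implies

$$N(M;a)\subset DG(a)^*N(D;G(a))\quad\text{for all }a\in M.$$

Pairing (7.1) at $(a,0)$ with a normal to $D$ gives

$$s\|\xi\|\le\|DG(a)^*\xi\|\quad\text{for all }\xi\in N(D;G(a)). \tag{7.2}$$

Fix $a_0\in M$ and a nonzero $\zeta\in N(M;a_0)$. Since this normal cone is a subspace, we can write $\pm\zeta=DG(a_0)^*\xi_\pm$ with $\xi_\pm\in N(D;G(a_0))$. Applying (7.2) to $\xi_++\xi_-$ shows that $\xi_-=-\xi_+$.

By convexity, the nonzero functional $\langle\xi_+,\cdot\rangle$ is then constant on $D$. Consequently, $\xi_+$ is normal to $D$ at every point of $D$, and $\langle\xi_+,G(\cdot)\rangle$ is constant on $M$. Thus $a\mapsto DG(a)^*\xi_+$ is a normal field on $M$, with norm at least $s\|\xi_+\|$ by (7.2). By Theorem 6.1(c), it is not uniformly continuous. Neither, then, is $DG$. ∎

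*Remark 2.* Since $M$ is bounded, Theorem 7.1 excludes all mappings whose derivative is Lipschitz on bounded sets, in particular all continuous polynomial mappings. For the same reason as in Theorem 6.1(a), the obstruction cannot be seen in the manifold alone: $M$ and its isometric copy $M\times\{0\}\subset\mathcal H\times\ell^2$ both have infinite codimension, yet only the second has a uniformly regular equation.

## 8. Concluding remarks

The criterion of [1] for equality constraints cannot be turned into a characterization, even among bounded connected smooth manifolds of infinite codimension, and even if an arbitrary modulus of continuity is allowed for the derivative. The same holds for the criterion of [1] for preimages, when the target set is convex. Constraints with values in a moving subspace, as in Proposition 3.2, do describe our example.

Two questions remain. We do not know whether $M$ can be chosen contractible. Also, Corollary 4.3 rules out a uniform version of the triviality of Hilbert bundles, but it does not decide whether the orthogonal group of $\ell^2$ itself admits a uniformly continuous contraction.
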